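# Exact Minimal Settling Time of Two-Zone Transport Systems with Delayed Segmented Heating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Qi stabilized a two-zone PDE-ODE system using a delayed in-domain input assigned independently at every point, and left open the case of finitely many heating segments. We determine how fast segments can settle the thermal part of that system from arbitrary bounded initial data, including the input history. For every layout and every delay $D$, the minimal time is $\max\{L,D+S^*\}$ if a Hautus condition holds, and is infinite otherwise. Here $L$ is the total transit time. The number $S^*$ is the longest segment transit time, unless the interface lies inside a segment and the two heating coefficients differ. In that case it is given by a weighted multidimensional Euclidean algorithm and can be discontinuous in the layout. Suppose that three segments heat only the first zone, the second zone is twice as fast, and $D$ is at least the transit time of the first zone. Then the time-optimal layouts are the non-rational points of the Rauzy gasket. Under the Hautus condition, we also construct a periodic feedback that settles the full PDE-ODE system in finite time.

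## I. Introduction

Two-zone transport equations describe processes such as screw extrusion, where material crosses a phase interface while being heated through the barrel. Backstepping has been used both to remove recirculation terms from transport equations [2] and to compensate in-domain input delays [3]. Zhong and Qi [1] combined these tasks for a two-zone PDE-ODE system with speeds $a,b$, boundary delay $\tau$ and in-domain delay $D$. Assuming $D<\min\{1/a,1/b\}$, they proved exponential stability in $L^\infty$. The PDE part of their target system vanishes after $t_F=D+\tau+2/a+1/b$. Their design needs an independent heat input at every point, and they propose piecewise constant heating as future work. We ask how far the settling time can be reduced with such heating, over all controls.

Minimal control times for hyperbolic systems are well studied for boundary inputs [4]–[6], and for inputs that are arbitrary functions on an open set [7]. A nonlocal transport equation is treated in [8]. These times are maxima of finite sums of transit times, and the time in [7] is zero when the input covers the domain. A segmented input also covers the domain, but it has finitely many fixed profiles, so these results do not apply. Arithmetic conditions are known to govern controllability and its cost for string networks [9], difference equations [10] and waves with point sources [11]. We know of no earlier formula for the minimal time under segmented heating.

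Our starting point is that a segment acts on the temperature gradient mainly through the jumps of its profile. A segment containing the interface has an extra jump. This leads to a question about functions that have several periods on an interval and vanish near one end.

Two of our tools are borrowed. The first is the reduction of periods by subtraction, from the extensions [13]–[15] of the Fine–Wilf theorem [12]. We adapt it to weighted periods and a vanishing end. The link between three periods and the Arnoux–Rauzy algorithm is due to [13]; see also [16], [17]. The second is the compactness–uniqueness method, in the form used in [6], [18].

The contributions are the following.

1. We find the minimal settling time of the thermal subsystem for every layout and every $D>0$. The lower bound applies to all square-integrable inputs, and the upper bound uses bounded ones.
2. Under the Hautus condition, a periodic linear feedback settles the full system, including the ODE, before $t_F$. For large $D$, the resulting time is optimal among controllers whose boundary input ignores the temperatures, as it does in [1].
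3. We evaluate the formula in several cases. With one heater per zone, the floor $L$ is attained exactly when $D\le\min\{1/a,1/b\}$, which gives a new meaning to the delay bound of [1]. Other layouts produce a greatest common divisor and the Rauzy gasket.

Section II states the problem and Section III the main results. Section IV analyzes the reachability map, and Section V proves the theorems. Section VI gives examples and Section VII concludes.

*Notation:* We write $x_+=\max\{x,0\}$, and $\mathbf 1_I$ for the indicator of $I$. A linear map between tuples of functions on intervals is *elementary* if it is a finite sum of compositions of translations, restrictions to intervals, extensions by zero and constant factors. Such a map and its transpose are bounded on $L^1$, $L^2$ and $L^\infty$. A subspace of $L^2(I)$ has a *free interval* $J\subset I$, $|J|>0$, if some bounded linear map extends every function in $L^2(J)$ to an element of that subspace.

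## II. Problem Statement

The system of [1] is

$$
\begin{aligned}
u_t&=-au_z+\theta u(1,t),\qquad \dot X=AX+Bu(1,t),\\
\alpha_t&=-a\alpha_z+c_1\alpha+d_1\alpha(1,t)+fu+g_1u(1,t)+h_1^{\mathrm T}X+\kappa_1U_2(z,t-D),\\
\beta_t&=-b\beta_z+c_2\beta+d_2\beta(2,t)+g_2u(1,t)+h_2^{\mathrm T}X+\kappa_2U_2(z,t-D),\\
u(0,t)&=U_1(t-\tau),\qquad \alpha(0,t)=0,\qquad \beta(1,t)=\alpha(1,t).
\end{aligned}\tag{1}
$$

The states $u,\alpha$ live on $z\in(0,1)$ and $\beta$ on $z\in(1,2)$. We take $a,b,\tau,D>0$, real constants $\theta,c_i,d_i,\kappa_i$, continuous functions $f,g_i,h_i$ of $z$, and a controllable pair $(A,B)$.

A *layout* is a partition $0=z_0<\dots<z_N=2$. The in-domain input is restricted to

$$U_2(z,t)=W_j(t),\qquad z_{j-1}<z<z_j.$$

Position is measured by transit time: $x=z/a$ in the first zone and $x=1/a+(z-1)/b$ in the second. Let $x_j$ correspond to $z_j$, and put

$$L_1=1/a,\qquad L_2=1/b,\qquad L=L_1+L_2,\qquad \ell_j=x_j-x_{j-1}.$$

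Let $m$ be the index with $x_{m-1}<L_1\le x_m$. The interface divides segment $m$ into parts

$$p=L_1-x_{m-1}>0,\qquad q=x_m-L_1\ge0.$$

Write $\kappa(x)=\kappa_i$ in zone $i$.

**Assumption 1.** $\kappa_1\ne0$, and either $\kappa_2\ne0$ or $m=N$.

This is assumed throughout. The case $\kappa_2=0$ describes $N$ heaters on the first zone, of lengths $\ell_1,\dots,\ell_{N-1},p$, followed by an unheated zone of length $q=L_2$.

The state consists of a feed part and a thermal part,

$$Y(t)=\big(u,X,U_1|_{[t-\tau,t]}\big),\qquad Z(t)=\big(\alpha,\beta,W|_{[t-D,t]}\big),$$

both with the $L^\infty$ norm. The *thermal subsystem* is (1) with $Y\equiv0$. Its *minimal settling time* $T^*$ is the infimum of all $T$ such that every bounded $Z(0)$ can be driven to $Z(T)=0$ by a bounded input $W$.

**Assumption 2** (Hautus condition). There is no $s\in\mathbb C$ and $\varphi\not\equiv0$ with $\varphi'=(s-c_i)\varphi$ in zone $i$ and

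$$
\varphi(L)=d_2\!\int_{L_1}^{L}\!\varphi,\qquad
\varphi(L_1^-)=\varphi(L_1^+)+d_1\!\int_0^{L_1}\!\varphi,\qquad
\int_{x_{j-1}}^{x_j}\!\kappa\varphi=0\ \text{ for all } j.\tag{2}
$$

Integration by parts shows that the differential equation and the first two conditions define the left eigenfunctions of the thermal subsystem. To check the assumption, call the $\ell_j$ with $j<m$, and also $p$ if $\kappa_2=0$, the *first-zone lengths*.

**Lemma 1.** Assumption 2 holds in each of the following cases:

1. $q=0$ or $d_2=0$;
2. two first-zone lengths have an irrational ratio;
3. there is a first-zone length, and
$$d_2\int_0^{L_2}\mathrm e^{-(s-c_2)r}dr=1\tag{3}$$
has no root $s\neq c_1$ with $\operatorname{Re}s=c_1$. There is no such root when $c_1=c_2$.

The proof is in the Appendix.

## III. Minimal Settling Time

### A. Subtractive Algorithm

Call the layout *split* if $q>0$ and $\kappa_1\ne\kappa_2$. For a split layout, form the list of (length, weight) pairs

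$$\Lambda_0=\big((\ell_1,1),\dots,(\ell_{m-1},1),(p,\rho)\big),\qquad \rho=\frac{\kappa_1}{\kappa_1-\kappa_2}.$$

The list $\Lambda_{k+1}$ is obtained from $\Lambda_k$ as follows.

1. Choose a pair $(\mu_k,w)$ of least length and keep it.
2. Replace every other pair $(\lambda,w')$ by $(\lambda-\mu_k,w'/w)$.
3. Delete all pairs $(0,1)$. If a pair of length zero remains, *stop* and set $\mu_i=0$ for all $i>k$.

The sequence $\mu_k$ is nonincreasing and does not depend on how ties are broken. Put

$$M_k=\sum_{i<k}\mu_i,\qquad \sigma_k=\mu_k+\min\{q,M_{k+1}\},\qquad \sigma=\max\Big\{q,\ \sup_{k\ge0}\sigma_k\Big\},$$

and define

$$
S^*=\begin{cases}
\max\{\sigma,\ p,\ \ell_j\ (j\ne m)\},&\text{if the layout is split},\\
\max_j\ell_j,&\text{otherwise}.
\end{cases}\tag{4}
$$

Since $\sigma\le q+\mu_0\le\ell_m$, we always have $0<S^*\le\max_j\ell_j\le L$.

### B. Main Results

**Theorem 1.** If Assumption 2 fails, then $T^*=\infty$. If it holds, then

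$$T^*=\max\{L,\ D+S^*\}.\tag{5}$$

Moreover, for each $T<\max\{L,D+S^*\}$, some continuous initial state compatible with the boundary conditions cannot be driven to $Z(T)=0$ by any square-integrable input.

**Theorem 2.** Let Assumption 2 hold, and put

$$\bar T=\max\{\tau+2/a+1/b,\ D+S^*\}<t_F.$$

For every $T>\bar T$, there are a $T$-periodic linear feedback and a constant $\Gamma$ such that the solutions of (1) satisfy

$$\|(Y,Z)(t)\|_\infty\le\Gamma\|(Y,Z)(0)\|_\infty\quad(t\le T),\qquad (Y,Z)(t)=0\quad(t\ge T).$$

If $D+S^*\ge\tau+2/a+1/b$, then no controller that keeps $U_1\equiv0$ whenever $Y(0)=0$ settles all initial states at a time $T<\bar T$.

**Remark 1.** The lower bound uses continuous data, as does the main theorem of [1]. It is not claimed for smooth data. Nothing is claimed at $T=T^*$, and $\Gamma$ depends on $T$ and on the layout.

## IV. The Reachability Map and Its Principal Part

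### A. Solution Along Characteristics

Let $\vartheta(x)=(c_2-c_1)(x-L_1)_+$. Define $y(x,t)$ as $\mathrm e^{-c_1t-\vartheta(x)}$ times $\alpha$ or $\beta$, according to the zone. Put $V_j(t)=\mathrm e^{-c_1t}W_j(t-D)$. Then

$$y_t+y_x=\sum_{i=1}^2\psi_i(x)o_i(t)+\sum_{j=1}^N\chi_j(x)V_j(t)+G(x,t),\qquad y(0,t)=0,$$

where $o_1=y(L_1,\cdot)$, $o_2=y(L,\cdot)$, and

$$\psi_1=d_1\mathbf 1_{(0,L_1)},\qquad \psi_2=d_2\mathrm e^{\vartheta(L)-\vartheta}\mathbf 1_{(L_1,L)},\qquad \chi_j=\kappa\,\mathrm e^{-\vartheta}\mathbf 1_{(x_{j-1},x_j)}.$$

The term $G$ collects the contributions of $u$ and $X$. Extending functions of $x$ by zero outside $(0,L)$, we obtain

$$
y(x,t)=y_0(x-t)+\int_0^t\Big[\sum_i\psi_i(x-r)o_i(t-r)+\sum_j\chi_j(x-r)V_j(t-r)+G(x-r,t-r)\Big]dr.\tag{6}
$$

At $x=L_1$ and $x=L$, this is a Volterra system for $(o_1,o_2)$ with bounded kernel. Hence $L^2$ data give a unique $L^2$ solution, and bounded data give a solution that is bounded on finite time intervals.

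For $V=0$ and $G=0$, (6) defines a $C_0$-semigroup $\mathbb T(t)$ on $L^2(0,L)$. Its generator is $\mathcal Ay=-y'+\psi_1y(L_1)+\psi_2y(L)$, with domain

$$\mathcal H=\{y\in H^1(0,L):y(0)=0\}.$$

Indeed, point evaluations are admissible observations for the shift semigroup, and feeding them back through bounded operators preserves generation and the domain [19, Sec. 5.4].

Let $\psi$ be piecewise $C^1$ and zero for $x<0$, with jumps $[\psi]_\xi$ and piecewise derivative $\psi'$. Let $v\in L^2$ vanish for $r<0$. Then $\psi*v\in\mathcal H$, and

$$(\psi*v)'(x)=\sum_\xi[\psi]_\xi\,v(x-\xi)+(\psi'*v)(x).\tag{7}$$

If $v$ is bounded, then $\psi*v$ is Lipschitz.

For $v\in L^2(0,S)^N$, extended by zero, let $R_Sv=y(\cdot,S)$ be the state reached with $y_0=0$, $G=0$ and $V(t)=v(S-t)$. In this situation each $o_i$ is a convolution of $V$ with a bounded kernel. Thus (6) and (7) give $R_Sv\in\mathcal H$ and

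$$(R_Sv)'=P_Sv+K_Sv,\qquad (P_Sv)(x)=\sum_j\sum_\xi[\chi_j]_\xi\,v_j(x-\xi),\tag{8}$$

where $K_S$ is an integral operator with bounded kernel. In particular, $K_S$ is compact on $L^2$ and bounded from $L^2$ to $L^\infty$.

### B. Functions with Several Periods

Consider a split layout, and write $\Lambda_0=((\lambda_i,w_i))_{i=1}^m$. For $S>q$ and a function $F$ on $(0,S)$, define the *residuals*

$$E_0=F|_{(q,S)},\qquad E_i(t)=F(t+\lambda_i)-w_iF(t),\quad 0<t<S-\lambda_i.$$

**Lemma 2.** Let $S>q$.

(a) If $S\ge\sigma$, then $F$ is an elementary function of its residuals, and $\sum_i(S-\lambda_i)_+\ge q$.

(b) If $S<\sigma$, then the space of functions with zero residuals has a free interval inside $(0,q)$.

*Proof.* Put $\varepsilon=S-q$, $S_k=S-M_k$ and $q_k=q-M_k$. Stage $k$ is the same problem with data $(\Lambda_k,q_k,S_k)$. Suppose we have reached stage $k$ with $q_k>0$. Let $(\mu,w)$ be the chosen pair, so $\mu=\mu_k$, and let $E$ be its residual.

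*Case 1: $\mu\le\varepsilon$.* For $t\in(0,q_k)$, let $n$ be the least integer with $t+n\mu>q_k$. Since $q_k+\mu\le S_k$, for almost every such $t$,

$$F(t)=w^{-n}E_0(t+n\mu)-\sum_{i=0}^{n-1}w^{-i-1}E(t+i\mu).$$

So $F$ is an elementary function of its residuals.

*Case 2: $\mu>\varepsilon$ and $S_k<2\mu$.* The interval $J=\big((S_k-\mu)_+,\min\{q_k,\mu\}\big)$ is nonempty. The values of $F$ on $J$ enter no residual, so $J$ is free.

*Case 3: $\mu>\varepsilon$ and $S_k\ge2\mu$.* Then $q_k=S_k-\varepsilon>\mu$, so $q_{k+1}>0$. Set $\tilde F(t)=F(t+\mu)$ on $(0,S_{k+1})$. Its residuals at stage $k+1$ are

$$\tilde E_0(t)=E_0(t+\mu),\qquad \tilde E(t)=E(t+\mu),\qquad \tilde E_i(t)=E_i(t)-\frac{w_i}{w}E(t),\tag{9}$$

where $i$ runs over the other pairs. Also,

$$F(t)=\tilde F(t-\mu)\quad(t>\mu),\qquad F(t)=\frac{\tilde F(t)-E(t)}{w}\quad(t<\mu).\tag{10}$$

The second formula is valid because $\mu\le S_{k+1}$. Therefore an elementary recovery at stage $k+1$ gives one at stage $k$.

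Conversely, let $\tilde F$ have zero residuals, and define $F$ by (10) with $E$ omitted. Then $F(t+\mu)=wF(t)$ on $(0,S_k-\mu)$, and (9) shows that all residuals of $F$ vanish. Therefore a free interval $J$ at stage $k+1$ gives the free interval $J+\mu$ at stage $k$.

Each occurrence of Case 3 lowers $q_k$ by more than $\varepsilon$. After finitely many occurrences, we reach a stage $K$ at which Case 1 or Case 2 holds, or at which the algorithm has stopped. In the last event, some residual equals $(1-w')F$ with $w'\ne1$, so $F$ is again recovered.

The two conditions of Case 2 are together equivalent to $S<\sigma_k$. If the process ends in Case 2, then $S<\sigma$. Otherwise $\mu_K\le\varepsilon$. Then $\sigma_k\le S$ for $k<K$ by Case 3, and $\sigma_k\le\mu_K+q\le S$ for $k\ge K$, so $S\ge\sigma$. This proves (b) and the first part of (a).

Finally, consider $\sum_{(\lambda,w')\in\Lambda_k}(S_k-\lambda)_+-q_k$. In Case 3 the subtraction leaves this quantity unchanged, and deletions lower it. It is nonnegative in Case 1 and after a stop. Hence it is nonnegative at $k=0$ when $S\ge\sigma$. ∎

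### C. Threshold for the Principal Part

**Proposition 1.**

(a) If $S>S^*$, then $P_S^*$ has an elementary left inverse.

(b) If $0<S<S^*$, then $\ker P_S^*$ has a free interval.

*Proof.* Extend $\Phi\in L^2(0,L)$ by zero. For $0<r<S$, put

$$\Phi_j(r)=\mathrm e^{-\vartheta(x_j)}\Phi(x_j+r),\qquad \Phi_*(r)=\Phi(L_1+r).$$

Then $\Phi_N=0$, and (8) gives

$$
(P_S^*\Phi)_j=\begin{cases}
\kappa_1(\Phi_{j-1}-\Phi_j),&j<m,\\
\kappa_1\Phi_{m-1}+(\kappa_2-\kappa_1)\Phi_*-\kappa_2\Phi_m,&j=m,\\
\kappa_2(\Phi_{j-1}-\Phi_j),&j>m.
\end{cases}\tag{11}
$$

Call $x_0,\dots,x_N$ the *nodes*, together with $L_1$ if the layout is split. If two consecutive nodes satisfy $\xi'-\xi>S$, then the values of $\Phi$ on $(\xi+S,\xi')$ do not enter (11), so this interval is free. Otherwise, the windows $(\xi,\xi+S)$ cover $(0,L)$ up to finitely many points.

If the layout is not split, row $m$ of (11) equals $\kappa_1(\Phi_{m-1}-\Phi_m)$. All $\Phi_j$ are then recovered successively from $\Phi_N=0$, which proves both claims. From now on the layout is split, so the distances between consecutive nodes are $p$, $q$ and $\ell_j$ for $j\ne m$.

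(a) Write $\simeq$ for equality up to an elementary function of $P_S^*\Phi$, and let $F=\Phi_{m-1}$. By (11) and Assumption 1,

$$\Phi_j\simeq0\quad(j\ge m),\qquad \Phi_*\simeq\rho F,\qquad \Phi_j\simeq F\quad(j<m).\tag{12}$$

Where consecutive windows overlap, we have

$$\Phi_{j-1}(t+\ell_j)=\Phi_j(t)\ \ (j<m),\qquad \Phi_{m-1}(t+p)=\Phi_*(t),\qquad \Phi_*(t+q)=\mathrm e^{\vartheta(x_m)}\Phi_m(t).\tag{13}$$

Together, (12) and (13) show that every residual of $F$ is $\simeq0$. Lemma 2(a) gives $F\simeq0$. Since the windows cover $(0,L)$, (12) yields $\Phi\simeq0$.

(b) It remains to treat the case where $S$ is at least every distance between consecutive nodes and $S<\sigma$. The kernel shrinks as $S$ grows, so we may assume $q<S<\sigma$. Given $F$ with zero residuals, define

$$
\Phi(x)=\begin{cases}
F(x-x_{j-1}),&x_{j-1}<x<\min\{x_j,L_1\},\quad j\le m,\\
\rho F(x-L_1),&L_1<x<x_m,\\
0,&x>x_m.
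\end{cases}
$$

Then $\Phi_j=0$ for $j\ge m$, and $\Phi_*=\rho F$ because $E_0=0$. Using (13) and $E_j=0$ for $j=m,m-1,\dots,1$ in turn, we get $\Phi_{j-1}=F$. Thus $P_S^*\Phi=0$. Since $\Phi(x_{m-1}+t)=F(t)$, the free interval of Lemma 2(b) translates to one for $\ker P_S^*$. ∎

## V. Settling Time Analysis

### A. Lower Bound

If $\varphi$ violates Assumption 2, the integral of the temperature against $\varphi$ equals $\mathrm e^{st}$ times its initial value, whatever the input. Hence $T^*=\infty$.

We now prove the last statement of Theorem 1.

*The case $T<L$.* Take zero input history and a continuous $y_0\notin H^1$ with compact support in $(0,\min\{L_1,L-T\})$. For any $V\in L^2$, (6) and (7) give $y(\cdot,T)-y_0(\cdot-T)\in\mathcal H$. Hence $y(\cdot,T)\ne0$.

*The case $L\le T<D+S^*$.* A settled state stays at zero under zero input, so we may increase $T$ and assume $\max\{L,D\}<T<D+S^*$. Put $S=T-D$. Then $0<S<S^*<T$.

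Take $y_0=0$. In the reversed time $r=T-t$, the input history is a function $v^0$ on $(S,T)$ and the control is a function $v^1$ on $(0,S)$. Suppose that every continuous $v^0$ vanishing at $S$ and $T$ admits $v^1\in L^2$ with

$$R_T(v^0+v^1)=0.$$

The solution $v^1$ of least norm depends linearly on $v^0$, and this map has a closed graph. Hence $\|v^1\|_2\le C\|v^0\|_\infty$ for some $C$.

By Proposition 1(b), the functions $\sin(nx)$ on a free interval extend to $\Phi^n\in\ker P_S^*$. They satisfy $\Phi^n\rightharpoonup0$ in $L^2$ and $\liminf\|\Phi^n\|_1>0$. Proposition 1(a), applied with horizon $T$, gives $\eta>0$ with $\|P_T^*\Phi^n\|_1\ge2\eta$ for large $n$.

The function $P_T^*\Phi^n$ vanishes on $(0,S)$. So there are histories $v_n^0$ of the above kind with $\|v_n^0\|_\infty\le1$ and $\langle P_T^*\Phi^n,v_n^0\rangle\ge\eta$. Let $v_n^1$ be the corresponding controls and $v_n=v_n^0+v_n^1$. By (8),

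$$0=\langle\Phi^n,(R_Tv_n)'\rangle\ge\eta-\|K_T^*\Phi^n\|_2\|v_n\|_2.$$

The sequence $v_n$ is bounded in $L^2$, and $K_T^*\Phi^n\to0$ by compactness. This is a contradiction. ∎

### B. Control Design

**Proposition 2.** Let Assumption 2 hold and let $S>S^*$. There is a linear map $\mathcal Q$ on the Lipschitz functions in $\mathcal H$ with $R_S\mathcal Qy=y$ and $\|\mathcal Qy\|_\infty\le C\|y'\|_\infty$.

*Proof.* *Step 1: finite codimension.* Transposing Proposition 1(a) gives an elementary $P^\dagger$ with $P_SP^\dagger=I$. The operator

$$\Omega=(P_S+K_S)P^\dagger=I+K_SP^\dagger$$

is Fredholm on $L^2$. Hence the range $\mathcal R_S$ of $R_S$ is closed and has finite codimension in $\mathcal H$. This holds for every horizon greater than $S^*$.

*Step 2: $\mathcal R_S=\mathcal H$.* The ranges increase with the horizon, and their codimensions are integers. So there are $S^*<S'<S''\le S$ with $\mathcal R_{S'}=\mathcal R_{S''}=:\mathcal R$. Since $\mathbb T(t)\mathcal R_{S'}\subset\mathcal R_{S'+t}$, the space $\mathcal R$ is invariant under $\mathbb T(t)$ for small $t$, and hence for all $t$.

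Suppose $\mathcal R\ne\mathcal H$. After complexification, the continuous semigroup induced on the finite-dimensional space $\mathcal H/\mathcal R$ has a left eigenvector. This is a bounded functional $\mathcal L\ne0$ on $\mathcal H$ with $\mathcal L|_{\mathcal R}=0$ and $\mathcal L\mathbb T(t)=\mathrm e^{st}\mathcal L$.

For large real $\nu$, the Laplace transform gives $\mathcal L=(\nu-s)\mathcal L(\nu-\mathcal A)^{-1}$. Thus $\mathcal L$ extends to $L^2$, where it is integration against a left eigenfunction $\tilde\varphi$ of $\mathcal A$. For all $v$,

$$0=\mathcal LR_{S'}v=\sum_j\mathcal L(\chi_j)\int_0^{S'}\mathrm e^{sr}v_j(r)\,dr.$$

So $\mathcal L(\chi_j)=0$ for every $j$. Then $\varphi=\mathrm e^{-\vartheta}\tilde\varphi$, with eigenvalue $s+c_1$, contradicts Assumption 2.

*Step 3: bounded inputs.* By Step 2, $(P_S+K_S)L^\infty$ is dense in $L^2$. Hence there is a finite-dimensional space $\mathcal E\subset L^\infty(0,S)^N$ such that

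$$(\zeta,\bar v)\mapsto\Omega\zeta+(P_S+K_S)\bar v$$

maps $L^2\times\mathcal E$ onto $L^2$. Apply a bounded linear right inverse of this map to $y'$. The resulting pair satisfies

$$\zeta=y'-K_SP^\dagger\zeta-(P_S+K_S)\bar v.$$

Since $K_S$ maps $L^2$ boundedly into $L^\infty$, we have $\|\zeta\|_\infty\le C\|y'\|_\infty$. Set $\mathcal Qy=P^\dagger\zeta+\bar v$. ∎

*Proof of the upper bound in Theorem 1.* Let $T>\max\{L,D+S^*\}$ and $S=T-D$. Let $\bar y$ be the solution with the given $Z(0)$ and with $W(t)=0$ for $t>0$. Since $T>L$, the term $y_0(x-T)$ in (6) vanishes. By (7), $\bar y(\cdot,T)$ lies in $\mathcal H$ and has Lipschitz constant at most $C\|Z(0)\|_\infty$. Choose

$$W(t)=-\mathrm e^{c_1(t+D)}\big(\mathcal Q\bar y(\cdot,T)\big)(S-t)\quad(0<t<S),\qquad W(t)=0\quad(S<t<T).\tag{14}$$

Then $y(\cdot,T)=0$ and the delay line is empty at time $T$, so $Z(T)=0$. ∎

### C. The Full System

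*Proof of Theorem 2.* The inequality $\bar T<t_F$ follows from $S^*\le L$. Let $T>\bar T$ and put $t_1=T-L>\tau+L_1$. The trace $o(t)=u(1,t)$ is determined by $Y(0)$ for $t<\tau+L_1$. After that time,

$$U_1(t-\tau-L_1)=o(t)-\theta\int_{t-L_1}^to(r)\,dr.\tag{15}$$

On $(\tau+L_1,t_1)$, prescribe $o$ as the Gramian control that steers $X$ to zero at $t_1$. Set $o=0$ afterwards, and define $U_1$ by (15). Uniqueness for this Volterra equation shows that the prescribed trace is the actual one.

For $t\ge t_1$ and $x=z/a$, (15) gives $u(0,t-x)=-\theta\int_{t-x}^to$. Hence

$$u(z,t)=u(0,t-x)+\theta\int_{t-x}^to=0.$$

Also $U_1=0$ after $t_1-\tau$. So $Y(t)=0$ and $G(\cdot,t)=0$ for $t\ge t_1$.

At $t=T$, the term $G(x-r,T-r)$ in (6) can be nonzero only if $r<x\le L$ and $r>T-t_1=L$. It therefore vanishes. Thus $\bar y(\cdot,T)$, now computed with $G$, is again a Lipschitz element of $\mathcal H$, and (14) gives $Z(T)=0$.

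Both inputs are bounded linear functions of $(Y,Z)(0)$. Recomputing them from the state at each time $kT$ gives the required feedback.

Finally, if $Y(0)=0$ and $U_1\equiv0$, then $Y\equiv0$. The last claim then follows from Theorem 1, because $\bar T=D+S^*$ under its hypothesis. ∎

## VI. Examples

### A. Number of Segments

**Corollary 1.** Every layout satisfies $S^*\ge L/N$, so $T^*\ge\max\{L,D+L/N\}$. If $\kappa_2\ne0$ and there is one segment per zone, then $T^*=L$ if and only if $D\le\min\{1/a,1/b\}$.

*Proof.* The inequality is clear for a layout that is not split. For a split layout and $S>S^*$, Lemma 2(a) gives $mS\ge L_1+q=x_m$. Adding $S\ge\ell_j$ for $j>m$ gives $NS\ge L$. With one segment per zone, $q=0$ and $S^*=\max\{L_1,L_2\}$. Apply Lemma 1 and (5). ∎

### B. An Unheated Second Zone

Let $\kappa_2=0$. All weights equal 1, so the algorithm never stops, and $S^*\ge q=1/b$ for any number of heaters. Let $\gamma$ be the largest number of which all first-zone lengths are integer multiples, with $\gamma=0$ if there is none. The algorithm preserves the additive group generated by the lengths, and hence preserves $\gamma$.

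**Corollary 2.** If $\kappa_2=0$ and $a\ge b$, then $S^*=1/b+\gamma$. If moreover $\gamma=0$ or $c_1=c_2$, then $T^*=\max\{L,D+1/b+\gamma\}$.

*Proof.* While the list has at least two pairs, step $k$ lowers its total length by at least $\mu_k$. At such a stage the total length lies between $2\mu_k$ and $L_1-M_k$, so

$$\sigma_k\le M_k+2\mu_k\le L_1\le q.\tag{16}$$

If $\gamma=0$, the list never shrinks to one pair, and $\sigma=q$. If $\gamma>0$, then $\mu_k\ge\gamma$, and (16) forces the list to shrink to $(\gamma,1)$. From then on $\mu_k=\gamma$, so $\sigma=q+\gamma$. All first-zone lengths are at most $q$, so $S^*=\sigma$. Lemma 1 and Theorem 1 finish the proof. ∎

Thus $N$ equal heaters give $S^*=1/b+1/(Na)$, whereas two heaters with an irrational length ratio give $S^*=1/b$.

For a faster second zone, irrationality is not enough. Consider the map that subtracts the two smaller coordinates of a triple from the largest. The *Rauzy gasket* $\mathcal G$ consists of the nonnegative triples with sum 1 whose iterates all stay nonnegative [17]. It has zero area, and its Hausdorff dimension lies between $1.19$ and $1.75$ [20], [21].

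**Corollary 3.** Let $\kappa_2=0$, $b=2a$, $N=3$ and $D\ge1/a$. Let $\delta=(z_1,z_2-z_1,1-z_2)$ be the heater widths. Then $T^*\ge D+1/b$, with equality if and only if

$$(1-2\delta_1,\ 1-2\delta_2,\ 1-2\delta_3)\in\mathcal G\setminus\mathbb Q^3.$$

*Proof.* The inequality follows from $S^*\ge q$. If $\delta$ is rational, then $\mu_k\ge\gamma>0$ for all $k$, so $\sigma\ge q+\gamma$ and the inequality is strict.

Otherwise $\gamma=0$, and Assumption 2 holds by Lemma 1. Since $D+q\ge L$, equality means $S^*=q$. As $\mu_k>0$, this holds exactly when

$$\lambda_j\le q\quad(j=1,2,3),\qquad 2\mu_k\le q_k:=q-M_k\quad(k\ge0).\tag{17}$$

Until a deletion occurs, the three lengths $\lambda_j^{(k)}$ of $\Lambda_k$ sum to $2q_k$. Put $t_j^{(k)}=q_k-\lambda_j^{(k)}$. These numbers sum to $q_k$, and $t_j^{(0)}=q(1-2\delta_j)$. The largest is $q_k-\mu_k$, so the other two sum to $\mu_k$. Step $k$ fixes those two and replaces the largest by $q_k-2\mu_k$. This is the map defining $\mathcal G$, and (17) says that its iterates are nonnegative.

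It remains to exclude a first deletion at a step $k$ with $t^{(k)},t^{(k+1)}\ge0$. A deletion requires the two largest coordinates of $t^{(k)}$ to be equal. Nonnegativity of $t^{(k+1)}$ then forces the third to be zero. The lengths would be in ratio $1:1:2$, contradicting $\gamma=0$. ∎

### C. The Unstable Linear Example of [1]

The first example of [1] has $a=0.8$, $b=0.4$, $c_1=-0.5$, $c_2=0.5$, $d_1=2$, $d_2=1.5$, $\kappa_1=2$, $\kappa_2=4$ and $D=1$. Use two segments that meet at $z_1\in(0,1)$. Then $L_1=5/4$, $q=5/2$ and $\rho=-1$.

A root $s=c_1+\mathrm i\omega$ of (3) would satisfy $2.5-\mathrm i\omega=1.5\,\mathrm e^{2.5}\mathrm e^{-2.5\mathrm i\omega}$. Comparing moduli gives $|\omega|\approx18.102$. The right side then has real part about $5.4$, not $2.5$. So Assumption 2 holds by Lemma 1.

Estimate (16) applies again, and gives $S^*=5/2$ for irrational $z_1$. Now let $z_1=i/n$ in lowest terms. Before a deletion, each pair has the form $(n_1\ell_1+n_2p,(-1)^{n_2})$, and the two vectors $(n_1,n_2)$ form a basis of $\mathbb Z^2$. The pair of length zero therefore has vector $\pm(n-i,-i)$ and weight $(-1)^i$. For odd $i$ the algorithm stops, and $S^*=5/2$. For even $i$ the pair is deleted, and $S^*=5/2+5/(4n)$. By (5),

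$$T^*=\frac{15}{4}\quad\text{for all }z_1\ne\tfrac23,\qquad\qquad T^*=\frac{47}{12}\quad\text{for }z_1=\tfrac23.$$

For $\tau=0.8$, Theorem 2 settles the whole state with these two segments at any time $T>5.8$, whereas $t_F=6.8$.

## VII. Conclusion

We have determined the minimal settling time of the thermal subsystem of [1] under segmented heating, for bounded initial data. The recirculation coefficients affect only whether this time is finite. Its value is fixed by the delay, the transit times and the ratio of the heating coefficients. We have not determined the minimal time for smooth data, or for the full system when the boundary input may use temperature measurements.

## Appendix: Proof of Lemma 1

Let $\varphi\not\equiv0$ violate Assumption 2. In each zone it is a multiple of an exponential. If it vanishes in the first zone, then (2) gives $\varphi(L_1^+)=0$, so $\varphi\equiv0$. If it vanishes in the second zone, summing the last condition of (2) gives $\int_0^{L_1}\varphi=0$. Then $\varphi(L_1^-)=0$, and again $\varphi\equiv0$.

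Hence $\varphi$ has no zeros, and the first condition of (2) becomes (3). This excludes $d_2=0$. If $q=0$, then $\kappa_2\ne0$ and $\int_{L_1}^L\varphi=0$, so $\varphi(L)=0$, a contradiction.

For each first-zone length $\lambda$, the last condition of (2) gives $(s-c_1)\lambda\in2\pi\mathrm i\mathbb Z\setminus\{0\}$. This proves case 2 and the first part of case 3. If $c_1=c_2$ and $s=c_1+\mathrm i\omega$ with real $\omega\ne0$, then (3) gives $|d_2-\mathrm i\omega|=|d_2|$, which is impossible. ∎
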